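# On the Instability of Direct Advantage Estimation and the Sample Size that Prevents It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Direct Advantage Estimation (DAE) in the phased, tabular, on-policy setting. With optimal control variate coefficients, DAE is known to satisfy a smaller variance bound than temporal difference (TD) learning. We show that this guarantee can fail completely when the coefficients are fitted to the data. On a deterministic ring of $S$ states with a uniform policy, the variance of $k$-step DAE grows exponentially unless each phase uses on the order of $\min\{S,2^k\}$ trajectories per state. We prove an upper bound that matches this up to a factor of order $k+\log^2 S$, and show that above it the ideal guarantee holds with a lower-order remainder. If the policy is only close to uniform, no sample size suffices: for every number $n\ge2$ of trajectories, DAE diverges almost surely on a six-state problem whose Monte Carlo variance is zero. Falling back to TD in ill-conditioned phases reduces the requirement to $O(\log^2 S)$ trajectories.

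## 1 Introduction

Tabular on-policy evaluation is usually regarded as the safe case of reinforcement learning. The classical examples of divergence need function approximation (Baird, 1995; Tsitsiklis & Van Roy, 1997). Phased TD, in particular, stays bounded with a single trajectory per state.

Pan & Schölkopf (2026a) interpreted DAE (Pan et al., 2022) as phased TD with a regression-adjusted control variate. They bounded its limiting variance by that of a Monte Carlo (MC) estimator that knows the advantage function. In a deterministic environment this bound is zero. Their theorem concerns an idealized update, DAE\*, with optimal coefficients. They leave open whether the fitted update contracts, whether its moments converge, and whether the benefit persists with few samples.

We determine how far their theorem extends to the fitted update. Our results are:

- Under a uniform policy on two actions, the worst-case number of trajectories per state needed for bounded second moments is $\min\{S,2^k\}$, up to a factor of order $k+\log^2 S$.
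- No sample size depending only on the size of the problem, the discount factor, the backup length and the smallest action probability prevents almost sure divergence.
- With enough samples, the fitted update attains the ideal bound up to a lower-order term. With a simple safeguard, polylogarithmically many samples are enough.

## 2 Background

We consider a finite Markov decision process (MDP) with $S$ states, rewards $r(s,a,s')\in[-1,1]$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. The policy $\pi$ is fixed and known, and gives each available action probability at least $\pi_0\in(0,1/2]$. Its value, action-value and advantage functions are $V^\pi$, $Q^\pi$ and $A^\pi$. A *terminal* state has one action, zero reward and a self-loop.

**Phased TD.** In each phase we draw $n$ independent $k$-step trajectories from every state. Starting from $V^0=0$, a trajectory $\tau$ receives the target
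$$y_\tau=\sum_{t<k}\gamma^t r_t+\gamma^kV^T(s_k).$$
TD sets $V^{T+1}(s)=\bar y_s$, where a bar denotes the average over the trajectories that start in $s$ (Kearns & Singh, 2000).

**Direct Advantage Estimation.** With the notation of Table 1, DAE($k$) sets
$$(V^{T+1},A^{T+1})\in\arg\min_{\theta=(V,A)}\ \sum_\tau\,(y_\tau-\phi_\tau\cdot\theta)^2.\tag{1}$$
All starting states share one table $A$, as in the original DAE objective. Every minimizer satisfies
$$V(s)=\bar y_s-\bar x_s\cdot A.\tag{2}$$
Unless stated otherwise we take the minimizer of least Euclidean norm, $\Phi^+y$, as Pan & Schölkopf (2026a) do for underdetermined problems. The estimate at a terminal state is always zero.

*Table 1: Notation. Here $\mathbf 1_i$ is a coordinate vector.*

| Variable | Definition | Description |
|---|---|---|
| $\psi_t$ | $\mathbf 1_{(s_t,a_t)}-\sum_a\pi(a\mid s_t)\mathbf 1_{(s_t,a)}$ | Centered action indicator |
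| $x_\tau$ | $\sum_{t<k}\gamma^t\psi_t$ | Control variate |
| $\phi_\tau$ | $(\mathbf 1_{s_0},x_\tau)$ | Row of the design matrix $\Phi$ |
| $B_t$ | $r_t+\gamma V^\pi(s_{t+1})-Q^\pi(s_t,a_t)$ | Transition noise |
| $\xi_\tau$ | $\sum_{t<k}\gamma^tB_t$ | Noise of a trajectory |
| $E^T$ | $V^T-V^\pi$ | Error after $T$ phases |

**The control variate bound.** Telescoping gives the return decomposition of Pan & Schölkopf (2024) in the form
$$y_\tau=\phi_\tau\cdot(V^\pi,A^\pi)+\xi_\tau+\gamma^kE^T(s_k).\tag{3}$$
The MC-A estimator averages $n$ samples of $\sum_{t\ge0}\gamma^t(r_t-A^\pi(s_t,a_t))$. Its variance is
$$\operatorname{Var}(V_{\text{MC-A}}(s))=\frac1n\sum_{t\ge0}\gamma^{2t}\,\mathbb E[B_t^2\mid s_0=s].\tag{4}$$
Theorem 2 of Pan & Schölkopf (2026a) bounds the limiting variance of DAE\* by (4). In all our examples, (4) equals zero.

## 3 Variance of DAE with Fitted Coefficients

**The ring.** The states are $1,\dots,N$ and a terminal state. In state $j$, action *go* pays $1$ and leads to $j+1$ modulo $N$. Action *quit* pays $0$ and leads to the terminal state. The policy is uniform, so
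$$V^\pi(j)=A^\pi(j,\mathrm{go})=\frac1{2-\gamma}.$$

A trajectory has *type* $i<k$ if it goes $i$ times and then quits. It is a *survivor* if it goes $k$ times. Consider the following conditions on the data of one phase:

1. No trajectory plays *go* in state $N$.
2. Every ring state starts a trajectory of type 0, and every ring state except $N$ starts one of type 1.
3. There is exactly one survivor, and it starts in state $1$.

**Lemma 1.** *Let $k\ge2$ and $N\ge k+2$. Under conditions 1–3, every minimizer of (1) satisfies*
$$E^{T+1}(j)=(2/\gamma)^{\,j-k-1}\,E^T(k+1),\qquad j=1,\dots,N.$$

*Proof.* Let $v_j$ and $a_j$ be the errors in the fitted value of $j$ and in the fitted centered advantage of *go* at $j$. By (3), a trajectory of type $i$ from $j$ has zero residual exactly when
$$v_j+\sum_{t<i}\gamma^ta_{j+t}-\gamma^ia_{j+i}=0.$$
The survivor has zero residual exactly when
$$v_1+\sum_{t<k}\gamma^ta_{1+t}=\gamma^kE^T(k+1).$$

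The equations of types 0 and 1 are equivalent to $a_j=v_j$ for all $j$ and $2v_j=\gamma v_{j+1}$ for $j<N$. By induction they imply
$$v_j+\sum_{t<i}\gamma^ta_{j+t}=\gamma^iv_{j+i}\qquad\text{whenever }j+i\le N.$$
By condition 1, the equations of all other observed types then hold too. The survivor's equation becomes $v_{k+1}=E^T(k+1)$. So there is exactly one pair $(v,a)$ with zero residuals, and it is the stated one. ∎

DAE thus explains the bootstrapped value of one trajectory by attributing an exponentially large reward to the one action it has not seen. The ring is symmetric, so the next phase can amplify this error again.

**Theorem 1.** *Let $\gamma\in(0,1)$, $4\le n\le 2^k/6$ and $N\ge 2n+3k+3$. Run DAE($k$) on the ring.*

*(a) For every rule that selects a minimizer in (1), there is $c_0>0$ such that, for all $T\ge1$,*
$$\max_s\operatorname{Var}(V^T(s))\ \ge\ c_0\,2^{(N-2n-3k-2)T}.$$

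*(b) With the minimum-norm rule, $\sup_T\|V^T\|_\infty=\infty$ almost surely.*

The proof is in Appendix A.1. Part (a) includes warm-started solvers that are run to convergence.

**Why does $2^k$ appear?** Hiding one action constrains mainly the trajectories that start near it. This has probability at least $4^{-n}$, however long the ring is. Avoiding survivors costs about $\exp(-n2^{-k})$ per state. Each additional state, however, multiplies the squared error by more than $4$. For $n\le2^k/6$, the gain exceeds the cost.

Long backups are also harmful when the number of states is fixed.

**Proposition 1.** *For each $\gamma$ there are a constant $C$ and a four-state MDP, with at most two actions per state, a uniform policy and deterministic returns, for which the following holds. If $n\ge3$ and $k\ge Cn$, then $\mathbb E\|E^T\|_\infty^2\ge2^T$ under every selection rule. The same is true if each starting state fits its own table $A$.*

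The proof is in Appendix A.2.

**Can the estimates diverge almost surely?** On the ring, some phases erase the error completely. Our next example has no such phases. It has six states:

| State | Actions | Next state | Reward |
|---|---|---|---|
| $\mathsf u_1,\mathsf u_2$ | one | $\mathsf c$ or $\mathsf d$, with equal probability | $0$ |
| $\mathsf c$ | $\{0,1\}$, with $\pi(1\mid\mathsf c)=1/2$ | $\mathsf z$ | $-\gamma$ |
| $\mathsf d$ | $\{0,1\}$, with $\pi(1\mid\mathsf d)=1/2+\varepsilon$ | $\mathsf o$ | $0$ |
| $\mathsf z$ | $\{0,1\}$, with $\pi(1\mid\mathsf z)=q$ | $\mathsf z$ | $1-\gamma$ |
| $\mathsf o$ | one | $\mathsf o$ | $0$ |

Every return from $\mathsf z$ equals $1$, and every other return equals $0$. MC is therefore exact with one sample, and the error of TD(2) is at most $\gamma^{2T}$ on every run.

**Theorem 2.** *For every $\gamma\in(0,1)$, $n\ge2$ and $\Lambda>0$, there are $q\in[0.49,0.51]$ and $\varepsilon\in(0,0.01]$ such that DAE(2) satisfies*
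$$\lim_{T\to\infty}\frac1T\ln|V^T(\mathsf z)|\ \ge\ \Lambda\qquad\text{almost surely}.$$
*Moreover, if $q=1/2$ and $\varepsilon=2^{-b}$ with $b>6n+1$, then $\mathbb E\,V^T(\mathsf z)^2\to\infty$ under every selection rule.*

The proof is in Appendix A.3.

## 4 Sample Size and the Control Variate Bound

Theorem 2 shows that a general guarantee for (1) must involve the precision of the policy. We call $\pi$ a *$b$-bit policy* if its probabilities are rational with a common denominator of at most $2^b$.

We also analyze a safeguard. Let $\Theta$ be the space of pairs $(V,A)$ with $\sum_aA(s,a)=0$ for every $s$. It contains every row of $\Phi$. *Guarded DAE* uses (1) if $\Phi^\top\Phi\succeq(n\pi_0/2)I$ on $\Theta$, and uses the TD update otherwise.

**Theorem 3.** *There is a constant $C$, depending only on $\gamma$ and $\pi_0$, such that*
$$\limsup_{T\to\infty}\sqrt{\mathbb E\,(V^T(s)-V^\pi(s))^2}\ \le\ \sqrt{\operatorname{Var}(V_{\text{MC-A}}(s))}+\frac{C\ln^{3/2}(Sn)}{n}$$
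*for every state $s$, in each of the following cases:*

*(a) The algorithm is DAE($k$), $\gamma$ is rational, $\pi$ is a $b$-bit policy, and*
$$n\ge C\min\{S,\pi_0^{-k}\}\,\big(k+b+\ln^2(2S)\big).$$

*(b) The algorithm is guarded DAE($k$), and $n\ge C\ln^2(2S)$.*

The proof is in Appendix A.4. The bound includes the small-sample bias. Its first term scales as $n^{-1/2}$, so the remainder is of lower order whenever that term is nonzero.

We can now state the threshold. Consider all MDPs with at most $S$ states, at most two actions per state and the uniform policy. Let $n^*(S,k)$ be the least $n_0\ge1$ such that DAE($k$) satisfies $\sup_T\mathbb E\|V^T\|_\infty^2<\infty$ on all of them for every $n\ge n_0$.

**Corollary 1.** *For each rational $\gamma$ there are $c,C>0$ such that, for all $S\ge4$ and $k\ge1$,*
$$c\,\big(\min\{S,2^k\}+k\big)\ \le\ n^*(S,k)\ \le\ C\min\{S,2^k\}\,(k+\ln^2S).$$

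*Proof.* The upper bound is Theorem 3(a) with $\pi_0=1/2$ and $b=1$.

Proposition 1 and $n^*\ge1$ give $n^*\ge ck$, which settles the case $k>S/6$. For $k\le S/6$, apply Theorem 1 with $N=S-1$ and $n=\lfloor\min\{2^k/6,\,S/4-2\}\rfloor$. If this $n$ is less than $4$, then $\min\{S,2^k\}<24$ and $n^*\ge1$ suffices. ∎

The corresponding threshold for TD is $1$.

## 5 Numerical Illustration

We evaluate Theorem 1 at parameters used in the experiments of Pan & Schölkopf (2026a). The figures below follow from the theorem; we ran no simulations.

**The small batch case** ($n=8$, $k=16$, $\gamma=0.99$). The variance diverges on every ring with $N\ge67$. For $N=100$, our lower bound grows by a factor of $2^{34}$ per phase. TD stays in $[0,100]$, and the limiting variance of DAE\* is zero.

**The large batch case** ($n=10{,}000$, $k=16$, $\gamma=0.99$). The variance still diverges on every ring with $N\ge20{,}051$.

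## 6 Related Work

The closest work is Pan & Schölkopf (2026a). Our examples are consistent with their theorem on DAE\*, and show that it does not transfer to (1) without a condition on the sample size. Other theory for DAE characterizes the minimizers of population objectives (Pan et al., 2022; Pan & Schölkopf, 2024; 2026b). We know of no earlier divergence example or finite-sample stability bound for the on-policy update (1).

Gordon (1995) explained that fitted value iteration can diverge when the regression exaggerates differences between targets. Perdomo et al. (2022) proved exponential variance growth for an idealized fitted Q-iteration whose population operator is unstable. Our population operator is the Bellman contraction, so the instability comes entirely from sampling. Heavy tails in random affine recursions go back to Kesten (1973). The argument about atoms in Appendix A.3 is a version of a classical one for perpetuities (Grincevičius, 1974).

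Portier & Segers (2019) analyze regression with a growing number of control variates. Their leverage condition forces that number to be of smaller order than the square root of the sample size. Mourtada (2022) bounds negative moments of sample covariance matrices under a small-ball condition that excludes discrete designs such as ours. Neither paper treats bootstrapping.

Our upper bound borrows several techniques. These are entrywise leave-one-out analysis (Chen et al., 2019), decoupling by making a state absorbing (Agarwal et al., 2020), and compression to a few active constraints (Calafiore & Campi, 2006). The safeguard follows the conditioned least-squares estimator of Cohen & Migliorati (2017).

## 7 Discussion

Fitting a control variate usually changes an estimate only at second order. With bootstrapping, a rare bad fit multiplies the existing error, and these factors accumulate across phases. For $k$ near $\log_2S$, DAE needs a number of trajectories per state that is linear in $S$, up to logarithms. Guarded DAE needs only polylogarithmically many.

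Our results have four limitations. (1) Corollary 1 is tight up to logarithms only when $k$ is at most polylogarithmic in $S$. For longer backups, a gap between $S+k$ and $Sk$ remains. (2) The lower bounds concern exact least squares and are driven by rare phases, so divergence may take very long to appear. They do not cover ridge penalties or early stopping. (3) Theorem 2 uses a very small $\varepsilon$, whereas Theorem 1 needs no such tuning. (4) We have not optimized the dependence on $\gamma$ and $\pi_0$.

## References

- A. Agarwal, S. Kakade and L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Trans. Automatic Control*, 2006.
- Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Annals of Statistics*, 2019.
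- A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Computational Mathematics*, 2017.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- A. Grincevičius. On the continuity of the distribution of a sum of dependent variables connected with independent walks on lines. *Theory Probab. Appl.*, 1974.
- M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. *COLT*, 2000.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 1973.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
- H.-R. Pan, N. Gürtler, A. Neitz and B. Schölkopf. Direct advantage estimation. *NeurIPS*, 2022.
- H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.
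- H.-R. Pan and B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026a.
- H.-R. Pan and B. Schölkopf. Direct advantage estimation for scalable and sample-efficient deep reinforcement learning. arXiv:2606.20411, 2026b.
- J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
- F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Applied Probability*, 2019.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

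**Probability of conditions 1–3.** Let $\ell_j=\min\{k,N-j+1\}$. Call a trajectory from $j$ *allowed* if its first $\ell_j$ actions are not all *go*. Require the first trajectory from state 1 to be a survivor, and all other trajectories to be allowed. This implies conditions 1 and 3. Since $\prod_{\ell\ge1}(1-2^{-\ell})>1/4$, it has probability at least
$$2^{-k}\,4^{-n}\,(1-2^{-k})^{nN}\ \ge\ 2^{-k}\,4^{-n}\,(5/6)^N.$$

Conditionally on this event, the trajectories remain independent. An allowed trajectory from $j\ne N$ has type 0 with probability at least $1/2$, and type 1 with probability at least $1/4$. Among $i$ such trajectories, both types occur with probability at least $1-2^{-i}-(3/4)^i$. This exceeds $3/5$ for $i\ge4$. It exceeds $(3/5)^2$ for $i\ge3$, which covers state 1. Allowed trajectories from $N$ all have type 0.

Condition 2 therefore has conditional probability at least $(3/5)^N$. So conditions 1–3 hold with probability at least $2^{-k-2n-N}$.

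**Part (a).** By Lemma 1 and symmetry, for each ring state $z$ there is an event of at least this probability on which
$$|E^{T+1}(z-k-1)|\ge2^{N-k-1}|E^T(z)|,$$
with indices modulo $N$. The event depends only on the data of the current phase.

Initially $|E^0(z)|>1/2$. Chaining these events gives a deterministic state $z_T$ with
$$\mathbb E\,E^T(z_T)^2\ \ge\ \tfrac14\big(2^{-k-2n-N}\,4^{N-k-1}\big)^T=\tfrac14\,2^{(N-2n-3k-2)T}.$$

With some probability $c_1>0$, a phase has no survivors and has both types 0 and 1 at every ring state. The equations in Lemma 1 then give $2v_j=\gamma v_{j+1}$ around the whole ring, so $v=0$. Hence $\Pr(E^T(z_T)=0)\ge c_1$ for $T\ge1$. Cauchy–Schwarz gives
$$(\mathbb E\,E^T(z_T))^2\le(1-c_1)\,\mathbb E\,E^T(z_T)^2,$$
and (a) follows with $c_0=c_1/4$.

**Part (b).** With positive probability, a phase satisfies conditions 1 and 2 and has no survivors. Whatever $V^T$ is, the minimizers then form the line $v_j=a_j=\lambda(\gamma/2)^{N-j}$, $\lambda\in\mathbb R$. The minimum-norm rule minimizes $3\sum_j(V^\pi(j)+v_j)^2$ on this line. Thus
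$$|E^{T+1}(N)|=\frac1{2-\gamma}\cdot\frac{\sum_{i<N}(\gamma/2)^i}{\sum_{i<N}(\gamma/2)^{2i}}>\frac12.$$

If $t$ amplifying phases follow, the error exceeds $2^{(N-k-1)t-1}$. For each $t$, this pattern has a fixed positive probability, independently in disjoint blocks of $t+1$ phases. It therefore occurs almost surely. ∎

### A.2 Proof of Proposition 1

States $\mathsf c,\mathsf d$ have actions $\{0,1\}$, state $\mathsf w$ has one action, and $\mathsf o$ is terminal. From a nonterminal state, under any action, the next state is $\mathsf w$ with probability $\sqrt\gamma$. It is each of $\mathsf c,\mathsf d,\mathsf o$ with probability $\kappa=(1-\sqrt\gamma)/3$. The reward is $\mathbb I(s=\mathsf d)-\gamma\,\mathbb I(s'=\mathsf d)$. Returns telescope, so $V^\pi=\mathbf 1_{\mathsf d}$, $A^\pi=0$ and $\xi=0$.

Consider the following data. All trajectories from $\mathsf c$ play action 0 and terminate at once. All trajectories from $\mathsf w$ terminate at once. From $\mathsf d$ there are $n-2$ copies of the first trajectory below, and one copy of each of the others:
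$$\mathsf d_0\,\mathsf o^{k},\qquad \mathsf d_0\,\mathsf w^{k-2}\,\mathsf c_1\,\mathsf d,\qquad \mathsf d_0\,\mathsf c_0\,\mathsf w^{k-3}\,\mathsf d_1\,\mathsf o.$$
Subscripts denote actions and powers denote repetitions. These data have probability at least $(\kappa/2)^{3n+3}\gamma^k$.

Write $\alpha_s=A(s,1)-A(s,0)$ and $v=E^{T+1}(\mathsf d)$. The trajectories from states other than $\mathsf d$ are fitted exactly by their own value entries, whatever $A$ is. Those from $\mathsf d$ have zero residual exactly when
$$v-\tfrac12\alpha_{\mathsf d}=0,\qquad \tfrac12\gamma^{k-1}\alpha_{\mathsf c}=\gamma^kE^T(\mathsf d),\qquad \gamma^{k-1}\alpha_{\mathsf d}=\gamma\alpha_{\mathsf c}.$$
So every minimizer has $v=\gamma^{3-k}E^T(\mathsf d)$, whether or not $A$ is shared. Therefore
$$\mathbb E\,E^{T+1}(\mathsf d)^2\ge(\kappa/2)^{3n+3}\,\gamma^{6-k}\;\mathbb E\,E^T(\mathsf d)^2.$$
The factor is at least $2$ for $k\ge Cn$, and $E^0(\mathsf d)=-1$. ∎

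### A.3 Proof of Theorem 2

Every two-step trajectory ends in $\mathsf z$ or $\mathsf o$. Its target is $V^\pi(s_0)+\gamma^2E^T(\mathsf z)\,\mathbb I(s_2=\mathsf z)$. The minimum-norm solution is linear in the targets, so
$$E^{T+1}(\mathsf z)=m_\omega E^T(\mathsf z)+\nu_\omega,$$
where $\omega$ is the data set of the phase. There are finitely many possible data sets. We again write $\alpha_s=A(s,1)-A(s,0)$.

**Step 1: one multiplier is large.** Let $\omega^*$ be a data set with the following trajectories. Each listed kind occurs at least once, and no other kind occurs.

- From $\mathsf u_1$: through $\mathsf c$ with action 1, and through $\mathsf d$ with action 1.
- From $\mathsf u_2$: through $\mathsf c$ with action 0, and through $\mathsf d$ with action 0.
- From $\mathsf c$: action sequences $(1,0)$ and $(0,1)$.
- From $\mathsf d$: action 0.
- From $\mathsf z$: action sequence $(0,0)$.

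After eliminating $V$, the conditions for zero residuals are
$$\tfrac12\alpha_{\mathsf c}-(\tfrac12-\varepsilon)\alpha_{\mathsf d}=\gamma E^T(\mathsf z),\qquad -\tfrac12\alpha_{\mathsf c}+(\tfrac12+\varepsilon)\alpha_{\mathsf d}=\gamma E^T(\mathsf z),\qquad \alpha_{\mathsf c}=\gamma\alpha_{\mathsf z}.$$
Their unique solution is $\alpha_{\mathsf c}=\alpha_{\mathsf d}=\gamma\alpha_{\mathsf z}=\gamma E^T(\mathsf z)/\varepsilon$. By (2),
$$m_{\omega^*}=\gamma^2+\frac{q(1+\gamma)}{\varepsilon},\qquad \nu_{\omega^*}=0.$$
This update is the same for every selection rule.

For $q=1/2$ and $\varepsilon=2^{-b}\le1/4$, we have $\Pr(\omega^*)\ge2^{-12n}$ and $m_{\omega^*}\ge2^{b-1}$. So $\mathbb E\,E^T(\mathsf z)^2\ge2^{(2b-2-12n)T}$, which proves the second claim of the theorem.

**Step 2: no multiplier is small.** Fix $\omega$. We show that $\liminf_{\varepsilon\downarrow0}|m_\omega|>0$ for all but countably many $q$.

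Let $X$ be the matrix of features of $\alpha=(\alpha_{\mathsf c},\alpha_{\mathsf d},\alpha_{\mathsf z})$. Its entries are affine in $(\varepsilon,q)$, and we let $q$ range over $\mathbb R$. Let $\bar X$ contain the averages for each starting state, and let $\tilde X$ be $X$ with these averages subtracted. Define $\bar y$ and $\tilde y$ in the same way for the target $\mathbb I(s_2=\mathsf z)$.

The starting state determines the times $t\in\{0,1\}$ at which a trajectory is in $\mathsf z$. Hence **$\tilde X$ does not depend on $q$**.

The least-squares solutions for this target are $\alpha^0+\operatorname{range}\Pi$, where $\alpha^0=\tilde X^+\tilde y$ and $\Pi=I-\tilde X^+\tilde X$. For small $\varepsilon>0$ the rank of $\tilde X$ is constant, so $\alpha^0$ and $\Pi$ are rational functions of $\varepsilon$. Since $\Pi$ is bounded, it extends analytically across $\varepsilon=0$, and it remains an orthogonal projection.

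The minimum-norm rule minimizes $\|\bar y-\bar X\alpha\|^2+\|\alpha\|^2/2$ over these solutions. With $M=\bar X^\top\bar X+I/2$, the minimizer is
$$\alpha=\alpha^0+(\Pi M\Pi+I-\Pi)^{-1}\,\Pi\,(\bar X^\top\bar y-M\alpha^0).$$
The inverted matrix is at least $I/2$ for every real $q$. So, for some integer $J$ and some $\varepsilon_0>0$, the function $\varepsilon^J\alpha$ is real analytic on $(-\varepsilon_0,\varepsilon_0)\times\mathbb R$.

By (2),
$$m_\omega=\gamma^2\big(1-(1+\gamma)(q_\omega-q)\,\alpha_{\mathsf z}\big),$$
where $q_\omega$ is the average of $(a_0+\gamma a_1)/(1+\gamma)$ over the trajectories from $\mathsf z$.

Expand $m_\omega$ in a Laurent series in $\varepsilon$. Its constant coefficient is a real analytic function of $q\in\mathbb R$, and equals $\gamma^2$ at $q=q_\omega$. It therefore has at most countably many zeros. For any other $q$, the quantity $|m_\omega|$ tends to a positive or infinite limit as $\varepsilon\downarrow0$.

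**Step 3: almost sure growth.** Choose $q\in[0.49,0.51]$ outside the exceptional sets of all $\omega$. As $\varepsilon\downarrow0$, the probability of $\omega^*$ has a positive limit. Steps 1 and 2 give $\mathbb E\ln|m_\omega|\to\infty$. Fix $\varepsilon\le0.01$ so that every $m_\omega$ is nonzero and $\mathbb E\ln|m_\omega|\ge\Lambda$.

Write $m_t,\nu_t$ for the coefficients in phase $t$. Then
$$E^T(\mathsf z)=m_0\cdots m_{T-1}\Big(-1+\sum_{t<T}\frac{\nu_t}{m_0\cdots m_t}\Big).$$
By the strong law, the product grows at exponential rate $\mathbb E\ln|m_\omega|$, and the series converges almost surely to some $Z$. It remains to show that $\Pr(Z=1)=0$.

The function $f(v)=\Pr(Z=-v)$ satisfies $f(v)=\mathbb E f(m_\omega v+\nu_\omega)$. If $f\equiv0$, we are done. Otherwise $f$ attains its maximum on a finite nonempty set, which every map $v\mapsto m_\omega v+\nu_\omega$ sends into itself. Since $m_{\omega^*}>1$ and $\nu_{\omega^*}=0$, that set is $\{0\}$. Then every $\nu_\omega$ is zero, and $Z=0$. ∎

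### A.4 Proof of Theorem 3

Constants $c,C$ depend only on $\gamma$ and $\pi_0$. Put $p=\ln(Sn)$. In both cases of the theorem we may assume that $p\ge8$ and that $p^2/n$ is smaller than any required constant. Each row of $\Phi$ satisfies $\|\phi_\tau\|_1\le h:=1+2/(1-\gamma)$. Each state owns at most $d:=1+1/\pi_0$ coordinates of $\theta$.

The $\psi_t$ are martingale differences. Hence $\mathbb E\,\Phi^\top\Phi=n\Sigma$, where $\Sigma$ is block diagonal. It is the identity on the value coordinates. On the advantage coordinates of state $j$ it equals $D_j(\operatorname{diag}\pi_j-\pi_j\pi_j^\top)$, where $\pi_j=\pi(\cdot\mid j)$ and
$$D_j=\sum_s\sum_{t<k}\gamma^{2t}\Pr(s_t=j\mid s_0=s)\ \ge1.$$
On vectors with zero sum, this block is at least $\pi_0D_jI$. All inverses below are taken on $\Theta$. Define
$$\hat\delta=\big\|(n\Sigma)^{-1/2}\Phi^\top\Phi\,(n\Sigma)^{-1/2}-I\big\|,\qquad G=\{\hat\delta\le1/2\}.$$

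We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite matrices of dimension $D$ have norms at most $R$, and that their sum has mean $I$. Then, for $\delta\in(0,1]$, the sum is farther than $\delta$ from $I$ with probability at most $2D\exp(-\delta^2/(3R))$. Here $R=h^2/(\pi_0n)$, so
$$\Pr(\hat\delta>\delta)\le CS\exp(-c\delta^2n).\tag{5}$$

On $G$ we have $\Phi^\top\Phi\succeq(n\pi_0/2)I$ on $\Theta$, and therefore
$$\|\Phi^+y\|_2\le C\sqrt S\,\|y\|_\infty.\tag{6}$$

For independent centered random vectors with $\|X_i\|_2\le w_i$, the bounded differences inequality gives
$$\Big\|\sum_iX_i\Big\|_{L^p}\le C\Big(p\sum_iw_i^2\Big)^{1/2}.\tag{7}$$
Here the $L^p$ norm of a random vector is that of its Euclidean length.

For $\lambda\in\{0,1\}$, a *target of level $\lambda$* has the form
$$y_\tau=\sum_{t<k}\gamma^t\big(f_t(s_t,a_t)+g_t(s_t,a_t,s_{t+1})\big).$$
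The functions $f_t,g_t$ are deterministic, with $\mathbb E[f_t\mid s_t]=0$, $\mathbb E[g_t\mid s_t,a_t]=0$, $|f_t|\le\lambda$ and $|g_t|\le1$. In the next two lemmas, $\theta=(V,A)=\Phi^+y$ for such a target.

**Lemma 2.** $\big\|\,\|A\|_\infty\mathbb I_G\big\|_{L^p}\le C(\lambda+p/\sqrt n)$.

*Proof.* Let $K$ be the supremum of the left side over all MDPs with $S$ states, all policies with action probabilities at least $\pi_0$, and all targets of level $\lambda$. It is finite by (6).

Fix a state $j$. Stop each trajectory at its first visit to $j$ before time $k$, just before the action is drawn. Let $\mathcal F$ be the σ-field generated by the stopped data. Set $w_\tau=\gamma^t$ if $\tau$ is stopped at time $t$, and $w_\tau=0$ if it is not stopped. Let $W=\sum_\tau w_\tau^2$, so that $\mathbb EW\le nD_j$.

The stopped data are a sample from the MDP in which $j$ is terminal. The stopped sum $y'$ is a target of level $\lambda$ for that MDP. Let $\Phi'$, $\theta'=(V',A')$ and $G'$ be the corresponding objects, with $A'(j,\cdot)=0$. They are $\mathcal F$-measurable. The variable $Z=1+\|A'\|_\infty$ satisfies $\|Z\,\mathbb I_{G'}\|_{L^p}\le1+K$.

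Put $\rho'=y'-\Phi'\theta'$ and $\rho=y-\Phi\theta'$. By (2), $|\rho'_\tau|\le CZ$. Moreover,
$$|\rho_\tau-\rho'_\tau|\le CZw_\tau,\qquad\|\phi_\tau-\phi'_\tau\|_2\le Cw_\tau.$$
The normal equations $\Phi'^\top\rho'=0$ give
$$\zeta:=\Phi^\top\rho=\Phi^\top(\rho-\rho')+\zeta',\qquad\text{where }\zeta'=(\Phi-\Phi')^\top\rho'.$$

Let $\delta=C_1p/\sqrt n\le1/2$, with $C_1\ge1$ chosen below, and suppose that $\hat\delta\le\delta$. Then $\theta-\theta'=(\Phi^\top\Phi)^{-1}\zeta$, and
$$(\Phi^\top\Phi)^{-1}=(n\Sigma)^{-1/2}(I+H)(n\Sigma)^{-1/2}\qquad\text{with }\|H\|\le2\delta.$$
Also $\|(n\Sigma)^{-1/2}\Phi^\top\|\le\sqrt2$. Writing $\zeta_j$ for the advantage block of $\zeta$ at $j$, we obtain
$$\|A(j,\cdot)\|_2\le\frac{C\|\zeta_j\|_2}{nD_j}+\frac{C\delta}{\sqrt{nD_j}}\Big(Z\sqrt W+\frac{\|\zeta'\|_2}{\sqrt n}\Big).\tag{8}$$

Given $\mathcal F$, the continuations of the trajectories are independent. Both $\zeta'$ and $\zeta_j$ are then sums of independent terms with norms at most $CZw_\tau$. The terms of $\zeta'$ are centered.

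By orthogonality of martingale differences, the term of $\zeta_j$ for a trajectory $\tau$ has conditional mean
$$\sum_{t<k}\gamma^{2t}\,\mathbb E\big[\mathbb I(s_t=j)\,\psi_t\,(f_t-\psi_t\cdot A')\mid\mathcal F\big].$$
When $s_t=j$ we have $\psi_t\cdot A'=0$. So this mean has norm at most $C\lambda w_\tau^2$. By (7), the conditional $L^p$ norms of $\zeta'$ and $\zeta_j$ are at most $CZ\sqrt{pW}$ and $C\lambda W+CZ\sqrt{pW}$, respectively.

Let $G_j=\{\hat\delta\le\delta\}\cap G'\cap\{W\le2nD_j\}$. The last two events belong to $\mathcal F$. Substituting in (8), and using $D_j\ge1$ and $\sqrt{p/n}\le\delta$, gives
$$\|A(j,\cdot)\,\mathbb I_{G_j}\|_{L^p}\le C\lambda+C\delta(1+K).$$

The scalar Chernoff bound gives $\Pr(W>2nD_j)\le e^{-n/3}$. Together with (5), this yields $\Pr(G_j^c)\le e^{-p^2}$ for a large enough constant $C_1$. By (6), the event $G\setminus G_j$ contributes at most $C\sqrt S\,e^{-p}\le C/n$ to the $L^p$ norm.

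Taking the maximum over $j$ costs a factor $S^{1/p}\le e$. Thus
$$K\le C\lambda+C\delta(1+K)+C/n.$$
When $p^2/n$ is small, $C\delta\le1/2$, and the lemma follows. ∎

**Lemma 3.** $\big\|\max_s|\bar x_s\cdot A|\,\mathbb I_G\big\|_{L^2}\le C\sqrt{p/n}\,(\lambda+p/\sqrt n)$.

*Proof.* Put $L=\lambda+p/\sqrt n$ and fix $s$. Replace the trajectories from $s$ by independent copies, and mark the resulting objects with primes. Then $\theta'$ has the same law as $\theta$, and $(\theta',\mathbb I_{G'})$ is independent of $\bar x_s$.

On $G$, the normal equations give
$$\theta-\theta'=(\Phi^\top\Phi)^{-1}\sum_{\tau\text{ from }s}\big[\phi_\tau(y_\tau-\phi_\tau\cdot\theta')-\phi'_\tau(y'_\tau-\phi'_\tau\cdot\theta')\big].$$
Let $U=n^{-1}\sum_{\tau\text{ from }s}\phi_\tau y_\tau$, and define $U'$ in the same way. Martingale orthogonality gives $\|\mathbb EU\|_2\le C\lambda$. So $\|U\|_{L^p}\le CL$ by (7).

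The average $\bar y'_s$ is a coordinate of $U'$, so (2) gives $|V'(s)|\le\|U'\|_2+h\|A'\|_\infty$. Hence, on $G$,
$$\|\theta-\theta'\|_2\le C\big(\|U\|_2+\|U'\|_2+\|A'\|_\infty\big).$$
By Lemma 2, $\|(A-A')\,\mathbb I_{G\cap G'}\|_{L^p}\le CL$.

Now use
$$|\bar x_s\cdot A|\le|\bar x_s\cdot A'|+\|\bar x_s\|_2\,\|A-A'\|_2.$$
On $G\cap G'$, both terms have $L^{p/2}$ norm at most $C\sqrt{p/n}\,L$. For the first term, condition on the primed data and use (7) and Lemma 2. For the second, use (7) and Cauchy–Schwarz.

By (5) and (6), the event $G\setminus G'$ contributes at most $C\sqrt S\,e^{-2p}\le C/n^2$. The maximum over $s$ costs a factor $S^{2/p}\le e^2$. ∎

The next lemma controls the phases outside $G$. Let $\sigma$ be the smallest nonzero singular value of $\Phi$.

**Lemma 4.** *Fix $\eta>0$. In case (a) of Theorem 3, if the constant is large enough in terms of $\gamma,\pi_0,\eta$, then $\|1/\sigma\|_{L^4}\le e^{\eta n}$.*

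*Proof.* **Step 1: a deterministic bound.** The entries of $\Phi$ have a common denominator $Q$ with $\ln Q\le C(k+b)$. Consider $m$ columns of $\Phi$, of rank $\ell\ge1$, and choose a nonsingular $\ell\times\ell$ submatrix of them. Its determinant has absolute value at least $Q^{-\ell}$. By Hadamard's inequality, its cofactors have absolute value at most $h^{\ell-1}$. Its inverse therefore has norm at most $(2Qh)^m$.

Singular values do not increase on passing to a submatrix. So
$$\text{the nonzero singular values of any $m$ columns of $\Phi$ are at least }e^{-C(k+b)m}.\tag{9}$$
Taking all columns gives $1/\sigma\le e^{C(k+b)S}$. This proves the lemma when $S\le\pi_0^{-k}$. From now on, assume that $S>\pi_0^{-k}$.

**Step 2: nearly null vectors on many states are unlikely.** For $u\in\Theta$, let $|u|_s$ be the largest absolute value among the coordinates owned by $s$. We claim that, for fixed $u$ with $|u|_s\ge2/\pi_0$, a trajectory from $s$ satisfies
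$$\Pr(|\phi_\tau\cdot u|\le1)\le1-\pi_0^k.\tag{10}$$

Write $u=(V,A)$, and assume by symmetry that $V(s)\ge0$. With probability at least $\pi_0^k$, every action $a_t$ maximizes $A(s_t,\cdot)$. In that case all the terms $\psi_t\cdot A$ are nonnegative. Since $A(s,\cdot)$ sums to zero, the first term is at least $\pi_0\max_a|A(s,a)|$. So $\phi_\tau\cdot u\ge\pi_0|u|_s\ge2$, which proves (10).

For $m\ge1$, let $F_m$ be the event that there are sets of states $I\subseteq J$ and a vector $u\in\Theta$ such that:

- $|I|=m$, $|J|\le2m$, and $u$ is supported on the coordinates of $J$;
- $|u|_s\ge2/\pi_0$ for all $s\in I$;
- $|\phi_\tau\cdot u|\le1$ for all trajectories that start in $I$.

Fix $I$ and $J$. For each $s\in I$, also fix a coordinate and a sign that witness the second condition. There are at most $S^{3m}(2d)^m$ choices in total. The conditions now define a polyhedron in a space of dimension at most $2dm$.

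Suppose that this polyhedron is nonempty, and consider its point of least norm. By the optimality conditions and Carathéodory's theorem for cones, we can keep the witness inequalities and the constraints of at most $2dm$ trajectories without changing that point. There are at most $(en)^{2dm}$ possible sets of kept trajectories.

For each fixed set, the point it determines is independent of the other trajectories from $I$. There are at least $nm/2$ of those. So (10) and a union bound give
$$\Pr(F_m)\le\exp\big(Cpm-\pi_0^k\,nm/2\big).\tag{11}$$

**Step 3: a small singular value produces such a vector.** Let $u$ be a unit right singular vector for $\sigma$. It lies in the row space of $\Phi$, and hence in $\Theta$. For $0\le i\le M:=\lceil\log_2S\rceil+1$, put
$$t_i=\sigma(4h/\pi_0)^i,\qquad J_i=\{s:|u|_s>t_i\}.$$
If $J_M$ is empty, then $t_M\ge(dS)^{-1/2}$, and so $1/\sigma\le e^{Cp}$.

Otherwise, since $2^M>S$, some $i<M$ satisfies $|J_i|\le2m$, where $m=|J_{i+1}|\ge1$. Let $u'$ be $u$ with all coordinates outside $J_i$ set to zero. Every row satisfies
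$$|\phi_\tau\cdot u'|\le\sigma+ht_i\le2ht_i.$$
So the vector $u'/(2ht_i)$ and the sets $J_{i+1}\subseteq J_i$ show that $F_m$ occurs.

The vector $u'$ lies in the row space of the submatrix formed by the columns of $J_i$. It also contains the largest coordinate of $u$. By (9),
$$e^{-C(k+b)m}(dS)^{-1/2}\le\|\Phi u'\|_2\le2ht_i\sqrt{Sn}.$$
Thus $1/\sigma\le\exp(Cp+C(k+b)m)$ for some $m$ such that $F_m$ occurs. Combining both cases with (11),
$$\mathbb E\,\sigma^{-4}\le e^{Cp}\Big(1+\sum_{m\ge1}\exp\big(C(k+b+p)m-\pi_0^k\,nm/2\big)\Big).$$

We have $p=\ln S+\ln(\pi_0^kn)+k\ln(1/\pi_0)$. The assumption on $n$ therefore makes $\pi_0^kn$ an arbitrarily large multiple of $k+b+p$. The sum is then at most $1$, and $2e^{Cp}\le e^{4\eta n}$. ∎

**Completing the proof.** Let $\hat P$ be the empirical $k$-step transition matrix of the current phase. Define $\Delta^T$ by
$$E^{T+1}=\bar\xi+\gamma^k\hat PE^T+\Delta^T.\tag{12}$$
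Condition on $E^T$, which is independent of the current data.

On $G$, both algorithms use (1). By (2) and (3), $\Delta^T(s)=-\bar x_s\cdot A$, where $A$ is fitted to the target $\xi_\tau+\gamma^kE^T(s_k)$. This target is the sum of three parts:

- The term $\xi_\tau$ is $2/(1-\gamma)$ times a target of level 0.
- The term $\gamma^k\mathbb E[E^T(s_k)\mid s_0]$ is fitted exactly by $V$, so it does not affect $A$.
- By its martingale decomposition, the remaining term is $2\|E^T\|_\infty$ times a target of level 1.

Lemma 3 applies to the first and third parts.

Outside $G$, in case (a),
$$\|\Delta^T\|_\infty\le C(1+\|E^T\|_\infty)(1+\sqrt{Sn}/\sigma).$$
In case (b), the safeguard gives $\|\Delta^T\|_\infty\le C\sqrt S\,(1+\|E^T\|_\infty)$. By (5), $\Pr(G^c)\le e^{-cn}$. In case (a), use Cauchy–Schwarz and Lemma 4 with $\eta=c/8$. In both cases, $G^c$ then contributes at most $(1+\|E^T\|_\infty)/n$ to the conditional $L^2$ norm of $\|\Delta^T\|_\infty$.

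Write $[X]=(\mathbb E\|X\|_\infty^2)^{1/2}$. We have shown that
$$[\Delta^T]\le Cp^{3/2}/n+C\sqrt{p/n}\,[E^T].$$
By (7), $[\bar\xi]\le C\sqrt{p/n}$. So (12) gives
$$[E^{T+1}]\le\big(\gamma+C\sqrt{p/n}\big)[E^T]+C\sqrt{p/n}.$$
The coefficient of $[E^T]$ is at most $(1+\gamma)/2$. Hence $\limsup_T[E^T]\le C\sqrt{p/n}$, and $\limsup_T[\Delta^T]\le Cp^{3/2}/n$.

Finally, run the recursion $\tilde E^{T+1}=\bar\xi+\gamma^k\hat P\tilde E^T$ on the same data, with $\tilde E^0=0$. Since $\hat P$ is a stochastic matrix,
$$\limsup_T\,[E^T-\tilde E^T]\le\frac{\limsup_T[\Delta^T]}{1-\gamma}\le\frac{Cp^{3/2}}n.$$

We bound $\tilde E^T$ by the argument that Pan & Schölkopf (2026a) give for TD. It has mean zero and is independent of the next phase. By Jensen's inequality,
$$\mathbb E\,\tilde E^{T+1}(s)^2\le\frac1n\sum_{t<k}\gamma^{2t}\,\mathbb E[B_t^2\mid s_0=s]+\gamma^{2k}\sum_{s'}\Pr(s_k=s'\mid s_0=s)\,\mathbb E\,\tilde E^T(s')^2.$$
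Iterating and comparing with (4) gives $\mathbb E\,\tilde E^T(s)^2\le\operatorname{Var}(V_{\text{MC-A}}(s))$. The triangle inequality in $L^2$ proves the theorem. ∎
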